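\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\title[Sharp stabilization of the marine riser model]
{Sharp conditions for finite-parameter stabilization of the marine riser model,
and its exact decay rate for damping exponents $0<p<4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a clamped marine riser with damping $b|u_t|^pu_t$, $p>0$, controlled
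through finitely many volume elements or nodal values on a uniform mesh. Given
the rigidity and a lower bound for the effective tension, we determine exactly
which mesh sizes and gains stabilize all such risers, whatever the number of
cells. The energy of a stabilized riser is $O(t^{-2/p})$. For $0<p<4$, which
includes the physical case $p=1$, every nonzero finite energy solution decays
exactly at this rate. For $2<p<4$ the proof uses a recent Strichartz estimate of
Deng, Fan, Guo, Guo and Luo. The lower bound behind this result is uniform in the
data, and we show that in this uniform form it fails for all $p\ge4$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns feedback stabilization of the marine riser equation
\begin{equation}\label{riser}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+b|u_t|^pu_t=0,
\quad x\in(0,L),\ t>0,
\end{equation}
with clamped ends,
\begin{equation}\label{bc}
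u(0,t)=u_x(0,t)=u(L,t)=u_x(L,t)=0,\quad t>0.
\end{equation}
The positive constants $m$, $k$ and $b$ are the mass per unit length, the
flexural rigidity and the drag coefficient, $\gamma\in\R$ measures the Coriolis
force, and $p>0$. The effective tension satisfies
\begin{equation}\label{ax}
a\in C^1[0,L],\qquad a(x)\ge-a_0\ \text{ on }[0,L],\qquad a_0>0.
\end{equation}

For $p=1$, equation \eqref{riser} describes the lateral motion of a pipe that
joins an offshore platform to the sea floor and is subject to quadratic drag.
Where $a$ is negative the pipe is compressed, and enough compression makes it
buckle. To prevent this by feedback one needs to know how many measurements to
take, how strong the feedback must be, and how fast the remaining vibrations die
out.

For the uncontrolled riser below the buckling load, stability and polynomial
decay were studied in \cite{Ko,KaKu,Gur}. The controllers used here come from
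Azouani and Titi \cite{AzTi}, who stabilized a reaction-diffusion equation by
feeding back finitely many modes, local averages or nodal values. Their scheme
was carried over to damped wave equations in \cite{KaTi,KaTi1}, and to the riser,
with Fourier modes, in \cite{AKN}.

The closest earlier work is that of Kalantarov, Namazov and Titi \cite{KNT}. They
use the averages of $u$ over $N$ cells of length $h=L/N$, with a gain $\mu$.
Their main theorem \cite[Theorem 3.2]{KNT} asserts, for $p\ge1$ and under
conditions that include
\begin{equation}\label{old}
h\le\frac{\pi k}{2a_0L},\qquad \mu\ge\frac{a_0^2}{k},
\end{equation}
that the zero state is globally asymptotically stable and that the energy is
$O(t^{-(p+1)/(p+2)})$.

For wave equations with the damping $|u_t|^pu_t$, the upper bound $t^{-2/p}$ is
classical \cite{Na,HZ}, and its dependence on the initial energy was studied in
\cite{Ca}. Lower bounds are harder, because the dissipation
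$\int|u_t|^{p+2}dx$ is not controlled by the energy. Haraux
\cite[Problem 4.1]{Ha15} asked whether some solution of the wave equation decays
exactly like $t^{-2/p}$, and whether some solution does not. Lower bounds with
larger exponents were obtained for regular solutions of string and Petrowsky
equations in \cite{Ha09,Al}, and optimality for a string damped at the boundary
was proved in \cite{VM}. Recently Liao \cite{Liao} showed, for a semilinear wave
equation, that $t^{-2/p}$ is the true order of the supremum of the energy over
all data. There the data depend on the time of observation. We know of no earlier
matching lower bound for a fixed solution of a beam equation with this damping.

We treat both volume elements (case (V)) and nodal values (case (N)); the
controllers are defined in \eqref{obs}--\eqref{F}. Put
$\kappa=\frac h2\sqrt{a_0/k}$ and, for $0<\kappa\le\pi/2$,
\begin{equation}\label{G}
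G(\kappa)=
\begin{cases}
1-\dfrac{2\kappa^2}{3}+\dfrac{\kappa^2}{\sin^2\kappa}+2\sqrt{\kappa\cot\kappa}
&\text{in case (V)},\\[3mm]
\Big(\dfrac{\kappa}{\sin\kappa}+\sqrt{\kappa\cot\kappa}\Big)^2
&\text{in case (N)}.
\end{cases}
\end{equation}
In both cases $G>1$ and $G(0+)=4$. With $E(t)$ denoting the energy of the
controlled riser, our results are the following.

\begin{itemize}
\item For every $p>0$ the feedback is globally stabilizing if
\begin{equation}\label{new}
h\le\pi\sqrt{\frac{k}{a_0}},\qquad \mu\ge\frac{a_0^2}{k\,G(\kappa)}.
\end{equation}
For any other pair $(h,\mu)$ it fails to stabilize the riser with $a\equiv-a_0$
and $L=Nh$, once $N$ is large (Theorem \ref{T1}). Condition \eqref{old} implies
\eqref{new}. The required number of cells drops from order $L^2$ to order $L$
(Remark \ref{count}).

\item Suppose that the controlled riser is asymptotically stable, for instance
that \eqref{new} holds, and let $0<p<4$. Then every nonzero finite energy
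solution satisfies
\begin{equation}\label{two}
\big(E(0)^{-p/2}+c_2t\big)^{-2/p}\le E(t)\le\big(E(0)^{-p/2}+c_1t\big)^{-2/p},
\end{equation}
with $c_1,c_2>0$ independent of the solution. The first inequality holds for
$t\ge1$, and the second after a time that depends on the solution only through
$E(0)$ (Theorem \ref{T2}). For $p=1$, the bound $t^{-2/3}$ of \cite{KNT} is thus
replaced by the exact rate $t^{-2}$.

\item For $p\ge4$ the second inequality in \eqref{two} remains true, but no
constant $c_2$ makes the first one true for all data. In this range we do not
determine the rate of an individual solution. We prove only a weaker lower bound
for strong solutions (Remark \ref{largep}).
\end{itemize}
The exponent $2/p$ exceeds $(p+1)/(p+2)$ when $p<p_*=(1+\sqrt{17})/2$. For
$p>p_*$ our lower bounds show that the exponent stated in \cite{KNT} cannot hold
(Remark \ref{correction}).

The upper bound in \eqref{two} is obtained by Nakao's method \cite{Na}. That
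stability is decided by the sign of the potential energy is the classical
Kelvin--Tait--Chetaev principle. In case (N), the static problem behind
\eqref{new} is that of a column on equally spaced springs, whose buckling loads
are known in structural mechanics \cite{BSW}. The main new points are the exact
condition for volume elements and the lower bound in \eqref{two}, together with
its range of validity. For the lower bound we compare the damped motion with an
undamped one, an idea used in \cite{Ha89,Liao}. We then show that the velocity of
the undamped riser obeys the same space-time $L^r$ bounds as a periodic
Schr\"odinger wave, in spite of the clamped ends, the Coriolis term and the
feedback. For $p\le2$ we need only Zygmund's $L^4$ inequality. For $p>2$ the
lower bounds for individual solutions rely on the preprint \cite{DFGGL}.

Section 2 collects the tools and proves the inequality behind \eqref{new}.
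Section 3 contains the stabilization theorem. Section 4 studies the undamped
equation, and Section 5 derives the exact decay rate. Section 6 treats linear
damping.

\section{Preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm in
$L^2(0,L)$, and set $V=H^2_0(0,L)$, $\cH=V\times L^2(0,L)$ and
$\Omega_T=(0,L)\times(0,T)$. Unless stated otherwise, $c$ and $C$ are positive
constants that may depend on the equation and the controller, but not on the
solution. We use Poincar\'e's inequality and
\begin{equation}\label{interp}
\|v_x\|^2\le\|v\|\,\|v_{xx}\|,\qquad
\|v\|_{L^\infty}^2\le2\|v\|\,\|v_x\|,\qquad v\in V.
\end{equation}

Two results from harmonic analysis will be needed. Let $\T=\R/2\pi\Z$.

\begin{lemma}[see \cite{Zy,Bo,DFGGL}]\label{torus}
For $2\le r<6$ there is $C_r$ such that
\begin{equation}\label{str}
\Big\|\sum_{n}c_ne^{i(nx+n^2t)}\Big\|_{L^r(\T^2)}\le C_r\|c\|_{\ell^2}
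\end{equation}
for all finitely supported complex sequences $c=(c_n)_{n\in\Z}$. For $r=6$ there
is no such constant.
\end{lemma}

The case $r\le4$ goes back to Zygmund \cite{Zy}; see \cite[Section 2]{Bo}. The
failure at $r=6$ is in \cite[p.~118]{Bo}. The case $4<r<6$ is
\cite[Corollary 1.2]{DFGGL}.

\begin{lemma}[Fej\'er--Riesz, see {\cite[Theorem 3.13]{Du}}]\label{FR}
For every complex polynomial $\Pi$ and every $0<r<\infty$,
\[
\int_{-1}^1|\Pi(s)|^r\,ds\le\frac12\int_0^{2\pi}|\Pi(e^{ix})|^r\,dx .
\]
\end{lemma}

Let $h=L/N$, $J_j=[(j-1)h,jh)$ and $\mu>0$. The observables are
\begin{equation}\label{obs}
\text{(V)}\quad \ell_j(u)=\frac1h\int_{J_j}u\,dx,
\qquad\qquad
\text{(N)}\quad \ell_j(u)=u(jh).
\end{equation}
The feedback operator is $Fu=\mu h\sum_{j=1}^N\ell_j(u)\,\ell_j\in V'$, that is,
\begin{equation}\label{F}
\text{(V)}\quad Fu=\mu\sum_{j=1}^N\ell_j(u)\chi_{J_j},
\qquad\qquad
\text{(N)}\quad Fu=\mu h\sum_{j=1}^{N-1}u(jh)\,\delta_{jh}.
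\end{equation}
Case (V) is the controller of \cite{KNT}. The operator $A:V\to V'$,
$Au=ku_{xxxx}-(au_x)_x+Fu$, is associated with the form
\[
Q(u,v)=k(u_{xx},v_{xx})+(au_x,v_x)
+\mu h\sum_{j=1}^N\ell_j(u)\overline{\ell_j(v)},\qquad Q(u)=Q(u,u).
\]
We call $Q$ \emph{positive} if $Q(u)>0$ for all $u\in V\setminus\{0\}$. By
\eqref{ax} and \eqref{interp},
\begin{equation}\label{garding}
Q(u)+c_0\|u\|^2\ge\frac k2\|u_{xx}\|^2,\qquad c_0=\frac{a_0^2}{2k}.
\end{equation}
Since $V$ is compactly embedded in $L^2$, the minimum of $Q$ on $\{\|u\|=1\}$ is
attained. Hence a positive $Q$ satisfies $Q(u)\ge c\|u_{xx}\|^2$.

The next lemma takes the place of the interpolation inequality of \cite{AzTi}.

\begin{lemma}\label{sharp}
Let $h,\mu>0$. For $u\in H^2(\R)$ put
\[
Q_\infty(u)=\int_\R\big(k|u''|^2-a_0|u'|^2\big)dx
+\mu h\sum_{j\in\Z}|\ell_j(u)|^2 .
\]
If \eqref{new} holds, then $Q_\infty(u)>0$ for all $u\ne0$. Otherwise
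$Q_\infty(u)<0$ for some real $u\in C_c^\infty(\R)$.
\end{lemma}

\begin{proof}
Let $v(x)=u(hx/2)$, $\hat v(\theta)=\int v(x)e^{-i\theta x}dx$ and
$M=\mu h^4/(16k)=\kappa^4\mu k/a_0^2$. For $0<|\theta|<\pi/2$ and $n\in\Z$ put
\[
\theta_n=\theta+\pi n,\qquad s_n=\theta_n^2(\theta_n^2-\kappa^2),\qquad
\sigma_n=\begin{cases}
e^{-i\theta_n}\theta_n^{-1}\sin\theta_n&\text{in case (V)},\\
1&\text{in case (N)}.
\end{cases}
\]
Fourier inversion gives
$\ell_j(u)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{2ij\theta}
\sum_n\sigma_n\hat v(\theta_n)\,d\theta$. By the identities of Plancherel and
Parseval,
\begin{equation}\label{fibre}
Q_\infty(u)=\frac{4k}{\pi h^3}\int_{-\pi/2}^{\pi/2}
R_\theta\big((\hat v(\theta_n))_n\big)\,d\theta,\qquad
R_\theta(c)=\sum_ns_n|c_n|^2+M\Big|\sum_n\sigma_nc_n\Big|^2 .
\end{equation}
If $R_\theta$ is positive definite for almost every $\theta$, then
$Q_\infty(u)>0$ for $u\neq0$. If $R_{\theta^*}(c)<0$ for some $\theta^*$ and some
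finitely supported $c$, take $\hat v(\theta_n)=c_n\eta(\theta)$, with $\eta$ a
bump function supported close to $\theta^*$. Then $Q_\infty(u)<0$. Since
$Q_\infty$ is continuous on $H^2(\R)$ and
$Q_\infty(u)=Q_\infty(\operatorname{Re}u)+Q_\infty(\operatorname{Im}u)$, the same
holds for some real test function. So it is enough to study $R_\theta$.

Suppose that $\kappa>\pi/2$, which means that the first condition in \eqref{new}
fails. For $\theta$ close to $\pi/2$, both $s_0$ and $s_{-1}$ are negative. A
nonzero $c$ supported on $\{-1,0\}$ with $\sum\sigma_nc_n=0$ then gives
$R_\theta(c)<0$.

Now let $\kappa\le\pi/2$, so that $s_n>0$ for $n\ne0$. If $|\theta|>\kappa$, then
$s_0>0$ too and $R_\theta$ is positive definite. If $0<|\theta|<\kappa$, then
$s_0<0$ and $\sigma_0\ne0$. With $S=\sum_n\sigma_nc_n$, the Cauchy--Schwarz
inequality gives
\[
|\sigma_0c_0|^2=\Big|S-\sum_{n\ne0}\sigma_nc_n\Big|^2\le
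\Big(\frac1M+\sum_{n\ne0}\frac{|\sigma_n|^2}{s_n}\Big)
\Big(M|S|^2+\sum_{n\ne0}s_n|c_n|^2\Big).
\]
As $S$ and $(c_n)_{n\neq0}$ can be prescribed freely, the first factor on the
right is the best constant, even among finitely supported $c$. Put
$\Psi(\theta)=-\sum_{n\in\Z}|\sigma_n|^2/s_n$. It follows that $R_\theta$ is
positive definite if $M\Psi(\theta)>1$, and is negative at some finitely
supported $c$ if $M\Psi(\theta)<1$.

To compute $\Psi$, let $y=\sin^2\theta$, $Y=\sin^2\kappa$ and
$\rho=\sin(2\kappa)/(2\kappa)\ge0$. The partial fraction expansion of the
cotangent and its derivatives give
\[
\sum_n\frac1{\theta_n^2}=\frac1y,\qquad
\sum_n\frac1{\theta_n^4}=\frac1{y^2}-\frac2{3y},\qquad
\sum_n\frac1{\theta_n^2-\kappa^2}=-\frac{\rho}{Y-y}.
\]
Moreover,
\[
\frac{\kappa^2}{s_n}=\frac1{\theta_n^2-\kappa^2}-\frac1{\theta_n^2},\qquad
\frac{\kappa^4}{\theta_n^2s_n}
=\frac1{\theta_n^2-\kappa^2}-\frac1{\theta_n^2}-\frac{\kappa^2}{\theta_n^4},
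\]
and $|\sigma_n|^2=y/\theta_n^2$ in case (V). Therefore
\[
\kappa^4\Psi(\theta)=
\begin{cases}
\dfrac{\rho Y}{Y-y}+\dfrac{\kappa^2}{y}+1-\rho-\dfrac{2\kappa^2}3
&\text{in case (V)},\\[3mm]
\dfrac{\rho\kappa^2}{Y-y}+\dfrac{\kappa^2}{y}&\text{in case (N)}.
\end{cases}
\]
For $B_1\ge0$ and $B_2>0$, the infimum of $B_1/(Y-y)+B_2/y$ over $0<y<Y$ is
$(\sqrt{B_1}+\sqrt{B_2})^2/Y$, and it is attained at one point at most. Since
$\kappa^2\rho/Y=\kappa\cot\kappa$, we get $\inf\kappa^4\Psi=G(\kappa)$, that is,
\[
\inf_{0<|\theta|<\kappa}M\Psi(\theta)=\frac{\mu kG(\kappa)}{a_0^2}.
\]
If this number is at least $1$, then $M\Psi(\theta)>1$ with at most two
exceptional values of $\theta$. If it is less than $1$, then $M\Psi(\theta)<1$
for some $\theta$.
\end{proof}

\section{Stabilization of the riser with nonlinear damping}

Let $p>0$, $q=p+2$, $q'=q/(q-1)$ and $g(s)=|s|^ps$. The closed-loop problem is
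\begin{gather}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+b\,g(u_t)=-Fu,
\quad x\in(0,L),\ t>0,\label{cl}\\
u(\cdot,0)=u_0,\qquad u_t(\cdot,0)=u_1,\label{ic}
\end{gather}
with the boundary conditions \eqref{bc} and real data. We write $U=(u,u_t)$,
\[
E(t)=\frac m2\|u_t(t)\|^2+\frac12Q(u(t)),\qquad
\cD=\{(u,v)\in V\times V:\ Au\in L^2(0,L)\}.
\]
We begin with the solvability of the problem, which is standard.

\begin{proposition}\label{wp}
The space $\cD$ is dense in $\cH$. For $(u_0,u_1)\in\cD$ there is a unique
\emph{strong solution}: $U$ is locally Lipschitz in $\cH$, takes values in $\cD$,
and solves \eqref{cl} for almost every $t$. The solution map extends continuously
from $\cH$ to $C([0,T];\cH)$ for each $T$. The resulting \emph{finite energy
solutions} have $u_t\in L^q(\Omega_T)$, solve \eqref{cl} in the sense of
distributions, and satisfy
\begin{equation}\label{en}
E(s)-E(t)=b\int_s^t\!\int_0^L|u_t|^q\,dx\,d\tau,\qquad 0\le s\le t.
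\end{equation}
If $Q$ is positive, then $\|u_{txx}(t)\|+\|Au(t)\|$ is bounded on $[0,\infty)$
for each strong solution.
\end{proposition}

\begin{proof}
Give $\cH$ the norm $(Q(u)+c_0\|u\|^2+m\|v\|^2)^{1/2}$ and define on $\cD$
\[
\cA(u,v)=\big(-v,\ m^{-1}(Au+c_0u+\gamma v_x+b\,g(v))\big).
\]
This operator is monotone, because $g$ is increasing and $(v_x,v)=0$. The
equation $(I+\cA)(u,v)=(f_1,f_2)$ reduces to $u=v+f_1$ and
\[
mv+(A+c_0)v+\gamma v_x+b\,g(v)=mf_2-(A+c_0)f_1 .
\]
The left side is a continuous, strongly monotone map from $V$ to $V'$, so it is
onto. The equation then gives $Au\in L^2$. Thus $\cA$ is maximal monotone. Its
domain is dense, because $A+c_0:V\to V'$ is an isomorphism and $L^2$ is dense in
$V'$. Equation \eqref{cl} is a bounded linear perturbation of $U_t+\cA U=0$. So
existence, uniqueness and continuous dependence follow from
\cite[Theorems 3.1 and 3.17]{Br}.

Testing \eqref{cl} with $u_t$ gives \eqref{en} for strong solutions. The same
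computation for a difference of two strong solutions, with
$(g(s)-g(s'))(s-s')\ge2^{-p}|s-s'|^q$, shows that the velocities converge in
$L^q(\Omega_T)$ when the data converge in $\cH$. So \eqref{cl} and \eqref{en}
pass to the limit.

If $Q$ is positive we may take $c_0=0$, and then $\|\cA U(t)\|_\cH$ is
nonincreasing \cite[Theorem 3.1]{Br}. Its first component bounds $u_t$ in $V$,
and its second component then bounds $Au$ in $L^2$.
\end{proof}

A solution with $u,u_t\in L^\infty(0,T;V)$, as considered in \cite{KNT}, is the
finite energy solution with the same data. Indeed, the equation for its
difference with a strong solution can be tested with the time derivative of that
difference.

Suppose first that $Q$ is not positive, and let $u_0$ minimize $Q$ on
$\{\|u\|=1\}$. If $Q(u_0)=0$, then $Au_0=0$ and every $\eps u_0$ is a stationary
solution. If $Q(u_0)<0$, the solution with data $(\eps u_0,0)$, $\eps\neq0$, has
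$E(t)\le E(0)<0$. In neither case does the solution tend to zero in $\cH$.

Suppose now that $Q$ is positive. From here on we use the norm
$\|(u,v)\|_\cH^2=Q(u)+m\|v\|^2$, so that $E=\frac12\|U\|_\cH^2$. For a strong
solution, testing \eqref{cl} with $u$ gives
\[
2E=-m\frac{d}{dt}(u,u_t)+2m\|u_t\|^2+\gamma(u_t,u_x)-b\,(g(u_t),u).
\]
By the coercivity of $Q$,
\[
|(u,u_t)|\le CE,\qquad |\gamma(u_t,u_x)|\le E+C\|u_t\|^2,\qquad
|(g(u_t),u)|\le C\|u_t\|_{L^q}^{q-1}E^{1/2}.
\]
We integrate over $(s,s+T)$ and put $D=E(s)-E(s+T)$. By \eqref{en} and H\"older's
inequality,
\[
T\big(E(s)-D\big)\le\int_s^{s+T}E\,dt
\le C_0\Big(E(s)+T^{p/q}D^{2/q}+T^{1/q}D^{1/q'}E(s)^{1/2}\Big),
\]
where $C_0$ does not depend on $T$. Fix $T=2C_0$. Young's inequality and
$2/q\le1\le2/q'$ then give $E(s)\le C\max\{D^{2/q},D^{2/q'}\}$. Hence
\begin{equation}\label{step}
E(s)-E(s+T)\ge c\min\big\{E(s)^{q/2},\,E(s)^{q'/2}\big\},\qquad s\ge0.
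\end{equation}
By density, \eqref{step} holds for all finite energy solutions.

Let $E_j=E(jT)$ and $\vartheta=1-q'/2=p/(2p+2)$. If $E_j>1$, then by concavity
\[
E_j^\vartheta-E_{j+1}^\vartheta\ge\vartheta E_j^{-q'/2}(E_j-E_{j+1})\ge c\vartheta .
\]
So $E_{j_0}\le1$ for some $j_0\le1+CE(0)^\vartheta$. For $j\ge j_0$, as long as
$E_{j+1}>0$, convexity gives
\[
E_{j+1}^{-p/2}-E_j^{-p/2}\ge\frac p2E_j^{-q/2}(E_j-E_{j+1})\ge\frac{cp}2 .
\]
If $t\ge2T(j_0+1)$, then $\lfloor t/T\rfloor-j_0\ge t/(2T)$. Thus either $E(t)=0$
or $E(t)^{-p/2}\ge E(0)^{-p/2}+cp\,t/(4T)$.

It remains to relate the positivity of $Q$ to \eqref{new}. If $u\in V$ is
extended by zero, then $Q(u)\ge Q_\infty(u)$, with equality when $a\equiv-a_0$.
Conversely, $Q_\infty$ is invariant under translation by $h$, and every test
function can be translated by a multiple of $h$ into $(0,Nh)$ when $N$ is large.
Combining these facts with Lemma \ref{sharp}, we arrive at our first main result.

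\begin{theorem}\label{T1}
Let $p>0$, let $a$ satisfy \eqref{ax}, and let $F$ be either controller in
\eqref{F}.
\begin{enumerate}
\item[(i)] The zero state of \eqref{cl}, \eqref{bc} is globally asymptotically
stable in $\cH$ if $Q$ is positive, and it is not even locally attractive
otherwise. If $Q$ is positive, there are $c_1,C_1>0$ such that every nonzero
finite energy solution satisfies
\begin{equation}\label{upper}
E(t)\le\big(E(0)^{-p/2}+c_1t\big)^{-2/p}
\qquad\text{for }t\ge C_1(1+E(0))^{p/(2p+2)}.
\end{equation}
\item[(ii)] If $h$ and $\mu$ satisfy \eqref{new}, then $Q$ is positive.
\item[(iii)] If $h$ and $\mu$ do not satisfy \eqref{new}, $a\equiv-a_0$ and
$L=Nh$, then for every sufficiently large $N$ the form $Q$ is not positive.
\end{enumerate}
\end{theorem}

\begin{remark}\label{count}
Put $\nu=\frac L\pi\sqrt{a_0/k}$. The mesh condition in \eqref{old} reads
$N\ge2\pi\nu^2$, and the one in \eqref{new} reads $N\ge\nu$. Since $N^2\ge N$ and
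$G>1$, condition \eqref{old} implies \eqref{new}.

For $a\equiv-a_0$, other observables would save at most two measurements. The
functions $u\in V$ with
$u_x\in\operatorname{span}\{\sin(j\pi x/L):1\le j\le\nu\}$ form a space of
dimension at least $\lfloor\nu\rfloor-1$, on which
$k\|u_{xx}\|^2\le a_0\|u_x\|^2$. If $N<\lfloor\nu\rfloor-1$, any
$\ell_1,\dots,\ell_N\in V'$ vanish together at a nonzero element of this space,
so $Q$ is not positive. The proof of (i) does not use the form of the $\ell_j$.
Hence no feedback $\mu h\sum_{j=1}^N\ell_j(u)\ell_j$ is then stabilizing, whereas
$N=\lceil\nu\rceil$ volume elements with $\mu=a_0^2/k$ suffice.
\end{remark}

\section{Estimates for the undamped equation}

In this section $Q$ is positive, and we study complex solutions $Z=(z,z_t)$ of
\begin{equation}\label{free}
mz_{tt}+Az+\gamma z_{tx}=0,\qquad z(t)\in V.
\end{equation}
Our aim is to decide for which $r\ge2$ one has
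\begin{equation}\label{S}
\|z_t\|_{L^r(\Omega_T)}\le C_{r,T}\|Z(0)\|_\cH\qquad\text{for all }Z(0)\in\cH .
\end{equation}
Rescaling $x$ and $t$ changes the values of $a,\gamma,\mu,h$, but not the form of
\eqref{free} or the positivity of $Q$. So in the proofs we take $m=k=1$ and
$L=\pi$.

Equation \eqref{free} reads $Z_t=\cJ Z$, where $\cJ(u,v)=(v,-Au-\gamma v_x)$ on
$\cD$. This operator is skew-symmetric in $\cH$, and it has the compact inverse
$(f_1,f_2)\mapsto(-A^{-1}(f_2+\gamma f_1'),f_1)$. It therefore generates a
unitary group. In particular, the validity of \eqref{S} does not depend on $T>0$.
Also, $\cH$ has an orthogonal basis consisting of eigenvectors
$(\phi,i\omega\phi)$ with $\omega>0$ and of their complex conjugates. Only
finitely many of them have $\omega$ in a given bounded set, and
\begin{equation}\label{eig}
A\phi+i\gamma\omega\phi'=\omega^2\phi,\qquad\phi\in V.
\end{equation}
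Put
\[
\beta=\gamma/4,\qquad \la_n=n+\tfrac12,\qquad
e_n(x)=e^{i\la_nx}-ie^{-i\la_nx}.
\]

\begin{lemma}\label{spec}
Up to scalar factors and finitely many elements, this basis consists of vectors
$X_n=((i\omega_n)^{-1}\phi_n,\phi_n)$ and $\overline{X_n}$, one pair for each
$n\ge n_0$, where $\cJ X_n=i\omega_nX_n$, $c\le\|X_n\|_\cH\le C$, and
\begin{equation}\label{asym}
\begin{gathered}
\omega_n=n^2+n+O(1),\\
\phi_n(x)=e^{i\beta x}e_n(x)+d_ne^{-nx}+\tilde d_ne^{-n(\pi-x)}+O(1/n)
\end{gathered}
\end{equation}
uniformly on $[0,\pi]$, with bounded sequences $(d_n)$ and $(\tilde d_n)$.
\end{lemma}

\begin{proof}
\emph{Step 1: shape of an eigenfunction.} Let $\phi$ solve \eqref{eig} with
$\|\phi\|=1$ and $\omega=\la^2$, $\la>0$ large. From
$Q(\phi)\le\omega^2+|\gamma|\omega\|\phi'\|$, coercivity and \eqref{interp} we
get $\|\phi''\|\le C\la^2$ and $\|\phi'\|\le C\la$. Consider the polynomial
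\[
P(\zeta)=\big((\zeta-i\beta)^2+\la^2\big)\big((\zeta+i\beta)^2-\la^2\big)
=(\zeta^2+\beta^2)^2+i\gamma\omega\zeta-\omega^2 .
\]
Equation \eqref{eig} says that, on $(0,\pi)$,
\[
P(\partial_x)\phi=f:=2\beta^2\phi''+\beta^4\phi+(a\phi')'-F\phi .
\]
In both cases (V) and (N), $f$ is a measure of total variation $O(\la^2)$. We
extend it by zero. The roots of $P$ are $\zeta_{1,2}=i\beta\pm i\la$,
$\zeta_3=-i\beta-\la$ and $\zeta_4=-i\beta+\la$, and $|P'(\zeta_j)|\ge c\la^3$.
The function
\[
\Gamma(x)=\sum_{j=1}^3\frac{e^{\zeta_jx}}{P'(\zeta_j)}\quad(x\ge0),\qquad
\Gamma(x)=-\frac{e^{\zeta_4x}}{P'(\zeta_4)}\quad(x<0)
\]
is a $C^2$ fundamental solution of $P(\partial_x)$, with
$|\Gamma|+\la^{-1}|\Gamma'|\le C\la^{-3}$. Hence $w=\Gamma*f$ satisfies
$|w|+\la^{-1}|w'|\le C/\la$, and
\begin{equation}\label{rep}
\phi=e^{i\beta x}\big(\alpha_1e^{i\la x}+\alpha_2e^{-i\la x}\big)
+\alpha_3e^{\zeta_3x}+\alpha_4e^{\zeta_4(x-\pi)}+w
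\end{equation}
for some constants $\alpha_j$.

Let $\alpha=(|\alpha_1|^2+|\alpha_2|^2)^{1/2}$. The conditions
$\phi(0)=\phi(\pi)=0$ give $|\alpha_3|+|\alpha_4|\le C(\alpha+1/\la)$. The first
term in \eqref{rep} has $L^2$ norm $\sqrt\pi\,\alpha(1+O(1/\la))$, and the others
have norm $O(\la^{-1/2}\alpha+\la^{-1})$. As $\|\phi\|=1$, it follows that
$\sqrt\pi\,\alpha\to1$ as $\la\to\infty$, and that all $\alpha_j$ are bounded. Up
to errors $O(1/\la)$, the four boundary conditions now read
\begin{align*}
\alpha_1+\alpha_2+\alpha_3&=0,&
e^{i\beta\pi}(\alpha_1e^{i\la\pi}+\alpha_2e^{-i\la\pi})+\alpha_4&=0,\\
i(\alpha_1-\alpha_2)-\alpha_3&=0,&
ie^{i\beta\pi}(\alpha_1e^{i\la\pi}-\alpha_2e^{-i\la\pi})+\alpha_4&=0.
\end{align*}
Adding the two on the left gives $\alpha_2=-i\alpha_1+O(1/\la)$, and so
$|\alpha_1|\ge c$. Subtracting the two on the right then gives
$\cos\la\pi=O(1/\la)$. Thus $\la=\la_n+O(1/n)$ for a unique integer $n$, which we
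call the index of the eigenvector. In \eqref{rep} we may now replace
$e^{\pm i\la x}$ by $e^{\pm i\la_nx}$, $e^{\zeta_3x}$ by $e^{-nx}$, and
$e^{\zeta_4(x-\pi)}$ by $e^{-n(\pi-x)}$. Each change costs $O(1/n)$; for the last
two we use $xe^{-nx}\le1/n$. So $\omega_n=\omega$ and $\phi_n=\phi/\alpha_1$
satisfy \eqref{asym}. The bounds on $\|X_n\|_\cH$ follow from $\|\phi\|=1$ and
$Q(\phi)\le C\omega^2$.

\emph{Step 2: a large index occurs at most once.} Suppose that the orthogonal
eigenvectors $(\phi,i\omega\phi)$ and $(\tilde\phi,i\tilde\omega\tilde\phi)$ have
the same index $n$, and that $\|\phi\|=\|\tilde\phi\|=1$. Orthogonality means
$Q(\phi,\tilde\phi)+\omega\tilde\omega(\phi,\tilde\phi)=0$. With \eqref{eig} this
gives
\[
(\omega+\tilde\omega)(\phi,\tilde\phi)=i\gamma(\phi',\tilde\phi)=O(n),
\]
so $(\phi,\tilde\phi)=O(1/n)$. But by Step 1, both $\phi$ and $\tilde\phi$ lie
within $O(n^{-1/2})$ in $L^2$ of multiples of $e^{i\beta x}e_n$. Hence
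$|(\phi,\tilde\phi)|=1+O(n^{-1/2})$, a contradiction for large $n$.

\emph{Step 3: every large index occurs.} Now take $\la=\la_n$ and
$\omega=\la_n^2$ in the definition of $P$. One checks that
$e_n'(0)=-\la e_n(0)$ and $e_n'(\pi)=\la e_n(\pi)$. So the function
\[
\Phi(x)=e_n(x)-e_n(0)e^{-\la x}-e_n(\pi)e^{-\la(\pi-x)}
\]
and its derivative are $O(\la e^{-\la\pi})$ at both ends. Choose a cubic
polynomial $\Phi_0$, with coefficients of that size, such that
$\psi=e^{i\beta x}(\Phi-\Phi_0)\in V$. Then $\|\psi\|\ge c$,
$\|\psi\|_{L^\infty}\le C$ and $\|\psi''\|\le C\la^2$. Since
$P(i\beta\pm i\la)=0$, $P(i\beta\pm\la)=O(\la^3)$ and
$\|e^{-\la x}\|\le\la^{-1/2}$, we have $\|P(\partial_x)\psi\|\le C\la^{5/2}$.
Therefore
\[
A\psi+i\gamma\omega\psi'-\omega^2\psi=f_0+F\psi,\qquad
\|f_0\|\le C\la^{5/2},\quad\|F\psi\|_{V'}\le C .
\]
Let $\psi_0=A^{-1}F\psi$, which is bounded in $V$, and let
$X=(\psi-\psi_0,i\omega\psi)$. Then $X\in\cD$, $\|X\|_\cH\ge c\la^2$, and
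\[
\|(\cJ-i\omega)X\|_\cH=\|(i\omega\psi_0,-f_0)\|_\cH\le C\la^{5/2}.
\]
As $\cJ$ is skew-adjoint, it has an eigenvalue $i\omega'$ with
$|\omega'-\la_n^2|\le Cn^{1/2}$. For large $n$ its index is $n$.
\end{proof}

We return to \eqref{S}, with $T=2\pi$. The finitely many exceptional eigenvectors
have bounded components, and conjugation preserves $L^r$ norms. By Lemma
\ref{spec} and density, \eqref{S} is therefore equivalent to the inequality
\begin{equation}\label{S1}
\Big\|\sum_{n\ge n_0}c_ne^{i\tau_nt}\phi_n(x)\Big\|_{L^r(\Omega_{2\pi})}
\le C\|c\|_{\ell^2}
\end{equation}
with $\tau_n=\omega_n$, for all finitely supported $c$. If \eqref{S1} holds for
$(\tau_n)$ and $|\tau_n'-\tau_n|\le B$, then it holds for $(\tau_n')$ with the
constant $Ce^{2\pi B}$. This follows from the expansion
\[
\sum_nc_ne^{i\tau_n't}\phi_n=\sum_{j=0}^\infty\frac{(it)^j}{j!}
\sum_nc_n(\tau_n'-\tau_n)^je^{i\tau_nt}\phi_n,
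\]
a standard device for nonharmonic Fourier series. So \eqref{S} is equivalent to
\eqref{S1} with $\tau_n=n^2+n$. For this choice put
\[
W_c(x,t)=\sum_nc_ne^{i(nx+\tau_nt)}.
\]
The changes of variables $x\mapsto x+jt$, $j\in\Z$, show that
$\|W_c\|_{L^r(\T^2)}$ equals the left side of \eqref{str}, and that it does not
change when the sequence $c$ is shifted.

Let $r<6$. We estimate the contribution to \eqref{S1} of each term in
\eqref{asym}. The first term contributes
\[
e^{i\beta x}\big(e^{ix/2}W_c(x,t)-ie^{-ix/2}W_c(-x,t)\big),
\]
which is controlled by Lemma \ref{torus}. For the second, apply Lemma \ref{FR} to
$\Pi_t(s)=\sum_nc_nd_ne^{i\tau_nt}s^n$ and write $cd=(c_nd_n)_n$. This gives
\[
\int_0^{2\pi}\!\!\int_0^\pi|\Pi_t(e^{-x})|^r\,dx\,dt
\le e^\pi\int_0^{2\pi}\!\!\int_0^1|\Pi_t(s)|^r\,ds\,dt
\le\frac{e^\pi}2\|W_{cd}\|_{L^r(\T^2)}^r\le C\|c\|_{\ell^2}^r .
\]
The third term is symmetric to the second. The last one contributes at most
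$C\sum|c_n|/n\le C\|c\|_{\ell^2}$. This proves \eqref{S} for $r<6$.

Suppose next that \eqref{S} holds for some $r\ge6$, and hence for $r=6$. On
$I=(\pi/8,7\pi/8)$ we have $\phi_n=e^{i\beta x}e_n+O(1/n)$, so \eqref{S1} gives
\begin{equation}\label{S2}
\Big\|\sum_{n\ge n_0}c_ne^{i\tau_nt}e_n(x)\Big\|_{L^6(I\times(0,2\pi))}
\le C\|c\|_{\ell^2}.
\end{equation}
We separate the two travelling waves in $e_n$ by means of the identity
\[
e^{i\la_nx}=\frac{e_n(x+\pi/2)-e^{-i\la_n\pi/2}e_n(x)}{2i\sin(\la_n\pi/2)},
\qquad |2\sin(\la_n\pi/2)|=\sqrt2 .
\]
For $x\in I'=(\pi/8,3\pi/8)$, both $x$ and $x+\pi/2$ lie in $I$. Two applications
of \eqref{S2} give $\|W_c\|_{L^6(I'\times(0,2\pi))}\le C\|c\|_{\ell^2}$.
Replacing $c_n$ by $c_ne^{inj\pi/4}$, $j=0,\dots,7$, we get the same bound on
$\T^2$, and a shift of $c$ removes the restriction $n\ge n_0$. This contradicts
Lemma \ref{torus}. We have thus shown the following.

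\begin{proposition}\label{Str}
Let $Q$ be positive, $T>0$ and $2\le r<\infty$. Then \eqref{S} holds if and only
if $r<6$.
\end{proposition}

\section{Exact decay rate for the riser with nonlinear damping}

Let $Q$ be positive, let $u$ be a strong solution of \eqref{cl}, and fix $s\ge0$.
Let $z$ solve \eqref{free} with $Z(s)=U(s)$. Testing the difference of the two
equations with $u_t-z_t$ gives, for $t\ge s$,
\[
\frac12\|U(t)-Z(t)\|_\cH^2+b\int_s^t\!\int_0^L|u_t|^q\,dx\,d\tau
=b\int_s^t\!\int_0^Lg(u_t)z_t\,dx\,d\tau .
\]
Since $g(u_t)z_t\le|u_t|^q/q'+|z_t|^q/q$, we deduce with \eqref{en} that
\begin{equation}\label{comp}
\frac q2\|U(t)-Z(t)\|_\cH^2+E(s)-E(t)\le b\int_s^t\!\int_0^L|z_t|^q\,dx\,d\tau .
\end{equation}

Let $p<4$, so that $q<6$. By \eqref{comp} and Proposition \ref{Str},
\begin{equation}\label{loss}
E(s)-E(s+1)\le KE(s)^{1+\delta},\qquad s\ge0,
\end{equation}
with $\delta=p/2$ and a constant $K>0$ independent of the solution. By density,
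\eqref{loss} holds for all finite energy solutions.

We claim that, for any $\delta>0$, inequality \eqref{loss} and $E(0)>0$ imply
that $E$ never vanishes and
\begin{equation}\label{iter}
E(t)^{-\delta}\le E(0)^{-\delta}+\big(2+2^{2+\delta}\delta\big)Kt,\qquad t\ge1 .
\end{equation}
Let $s_0\geq0$ be the first time at which $2KE^\delta\le1$; it exists by Theorem
\ref{T1}. By continuity, $E(s_0)^{-\delta}=\max\{E(0)^{-\delta},2K\}$. For
$s\ge s_0$, \eqref{loss} gives $E(s+1)\ge E(s)/2$. So $E$ stays positive, and
\[
E(s+1)^{-\delta}-E(s)^{-\delta}
\le\delta E(s+1)^{-1-\delta}\big(E(s)-E(s+1)\big)\le2^{1+\delta}\delta K .
\]
We add $\lceil t\rceil\le2t$ of these inequalities, starting at $s=s_0$, and use
$E(t)\ge E(s_0+\lceil t\rceil)$. This proves \eqref{iter}.

Now let $p\ge4$. Suppose that there are $T,B>0$ such that
\begin{equation}\label{false}
E(T)\ge\big(E(0)^{-p/2}+B\big)^{-2/p}
\end{equation}
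for all sufficiently small nonzero data. As $(1+y)^{-2/p}\ge1-2y/p$ for $y\ge0$,
this implies $E(0)-E(T)\le\frac{2B}pE(0)^{q/2}$. Let $z$ solve \eqref{free} with
real $Z(0)\in\cD\setminus\{0\}$, and let $u^\eps$ solve \eqref{cl} with data
$\eps Z(0)$. For small $\eps>0$, \eqref{en} gives
\[
\|u^\eps_t/\eps\|_{L^q(\Omega_T)}\le C\|Z(0)\|_\cH,
\]
with $C$ independent of $Z(0)$. On the other hand, \eqref{comp} gives
\[
\sup_{0\le t\le T}\|U^\eps(t)/\eps-Z(t)\|_\cH^2
\le b\,\eps^p\|z_t\|_{L^q(\Omega_T)}^q,
\]
and the last norm is finite because $z_t\in C([0,T];V)$. Thus
$u^\eps_t/\eps\to z_t$ in $L^2(\Omega_T)$, and Fatou's lemma yields
$\|z_t\|_{L^q(\Omega_T)}\le C\|Z(0)\|_\cH$. By linearity and density, \eqref{S}
then holds with $r=q\ge6$, against Proposition \ref{Str}. Together with
\eqref{upper}, this gives our second main result.

\begin{theorem}\label{T2}
Let $a$ satisfy \eqref{ax}, let $F$ be either controller in \eqref{F}, and let
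$Q$ be positive, as is the case under \eqref{new}.
\begin{enumerate}
\item[(i)] If $0<p<4$, there is $c_2>0$ such that every nonzero finite energy
solution of \eqref{cl}, \eqref{bc} satisfies
\[
E(t)\ge\big(E(0)^{-p/2}+c_2t\big)^{-2/p},\qquad t\ge1 .
\]
In particular, with $c_1$ from \eqref{upper},
\[
c_2^{-2/p}\le\liminf_{t\to\infty}t^{2/p}E(t)
\le\limsup_{t\to\infty}t^{2/p}E(t)\le c_1^{-2/p}.
\]
\item[(ii)] If $p\ge4$, then for all $T,B>0$ there are arbitrarily small nonzero
data for which \eqref{false} fails.
\end{enumerate}
\end{theorem}

Since $E$ is comparable to $\|u_t\|^2+\|u_{xx}\|^2$, part (i) gives the exact
order of the quantity estimated in \cite{KNT}. The proof also applies with $F=0$,
that is, to an uncontrolled riser whose form $Q$ is positive.

\begin{remark}\label{largep}
Let $Q$ be positive and $p\ge4$. Two weaker lower bounds remain.

(a) The exponent in \eqref{upper} cannot be improved uniformly on bounded sets of
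data. As in \cite{Liao}, take for $Z(0)$ a multiple of the real part of a fixed
eigenvector of $\cJ$. Then $|z_t|\le CE(0)^{1/2}$, and \eqref{comp} gives
$E(0)-E(t)\le C'tE(0)^{q/2}$. For a given $t$, the choice $E(0)=(2C't)^{-2/p}$
yields $E(t)\ge\frac12(2C't)^{-2/p}$.

(b) Every nonzero strong solution satisfies $E(t)\ge c(1+t)^{-\sigma}$ for each
$\sigma>8/(3p+4)$. Here the constants depend on the solution and on $\sigma$.
Indeed, $\|\cJ Z(t)\|_\cH=\|\cJ U(s)\|_\cH$ is bounded uniformly in $s$ and $t$
by Proposition \ref{wp}. So $\|z_{txx}\|\le C$, and \eqref{interp} gives
$|z_t|\le CE(s)^{3/8}$. For $2\le r<6$, \eqref{comp} and Proposition \ref{Str}
give
\[
E(s)-E(s+1)\le CE(s)^{3(q-r)/8+r/2}.
\]
This is \eqref{loss} with $\delta=(3p+r-2)/8$. It remains to use \eqref{iter}
with $r$ close to $6$. For $p=4$ we obtain $E(t)=t^{-1/2+o(1)}$.
\end{remark}

\begin{remark}\label{correction}
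If $p>p_*=(1+\sqrt{17})/2\approx2.56$, then $2/p<(p+1)/(p+2)$. So for $p_*<p<4$
no nonzero solution obeys the decay estimate stated in \cite[Theorem 3.2]{KNT}.
For $p\ge4$ no nonzero strong solution obeys it, by Remark \ref{largep}(b) and
$8/(3p+4)\le1/2$. The stability assertion of that theorem is correct and is
contained in Theorem \ref{T1}.
\end{remark}

\section{Stabilization of the riser with linear damping}

Finally, consider the closed-loop equation
\begin{equation}\label{lin}
mu_{tt}+ku_{xxxx}-[a(x)u_x]_x+\gamma u_{tx}+bu_t=-Fu,
\quad x\in(0,L),\ t>0,
\end{equation}
with the boundary conditions \eqref{bc}. Everything in Section 3 up to and
including \eqref{step} is valid for $p=0$, where $q=q'=2$. For positive $Q$,
\eqref{step} becomes $E(s+T)\le(1-c)E(s)$. Iterating this, and using parts (ii)
and (iii) of Theorem \ref{T1}, we obtain the following.

\begin{theorem}\label{T3}
Let $b>0$, let $a$ satisfy \eqref{ax}, and let $F$ be either controller in
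\eqref{F}. Problem \eqref{lin}, \eqref{bc} is exponentially stable in $\cH$ if
and only if $Q$ is positive. In particular, it is exponentially stable under
\eqref{new}. For any other pair $(h,\mu)$, it is not exponentially stable when
$a\equiv-a_0$, $L=Nh$ and $N$ is large.
\end{theorem}

\begin{remark}
Unlike the conditions of \cite[Theorem 4.1]{KNT}, condition \eqref{new} involves
neither $m$ nor $b$.
\end{remark}

\end{document}
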